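# A short proof of a corrected complexity theorem for nearest gcd by bisection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chèze, Yakoubsohn, Galligo and Mourrain bound the depth and the number of exclusion tests of a bisection method for the nearest univariate gcd. They assume regular global minima and two finite geometric constants. We show that their theorem is false as printed, for the exclusion process analysed in their proof, and we give an elementary proof of a corrected statement.

The corrected depth involves the gap between the global minimum and the other local minima, and this cannot be avoided. The count of tests acquires a factor of order $d^2$, where $d$ is the degree. The asymptotic bounds are proved under an explicit size condition on the data.

## 1 Introduction

### 1.1 A minimization problem

Fix a basis $e_0,\dots,e_d$ of the complex polynomials of degree at most $d$, with $d\ge1$, and two such polynomials $f,g$. Karmarkar and Lakshman [6] reduced the search for the nearest pair with a common root to the minimization of

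$$F=\frac QD,\qquad Q=|f(z)|^2+|g(z)|^2,\qquad D=\sum_{k=0}^d|e_k(z)|^2>0,$$

where $z=X+iY$ is viewed as a point of $\mathbf R^2$. Write $A_F$ for the set of global minima and $\mu^*$ for the minimal value. Put

$$P_\mu=Q-\mu D,\qquad G=(G_1,G_2)=D\nabla Q-Q\nabla D=D^2\nabla F .$$

The method of Chèze, Yakoubsohn, Galligo and Mourrain [1] subdivides a square $S_0$ and discards squares by tests on $P_\mu$, $G_1$ and $G_2$. It is recalled in Section 2. We denote by $R_j$ the set of squares retained at step $j$. As in the proof given in [1], we study the process driven by the exclusion tests, and the examination of one square counts as one test.

### 1.2 The approach

The following notation is essentially that of [1]. Distances are Euclidean.

1. $S(c,r)=c+[-r,r]^2$, $S_0=S(c_0,r_0)$ and $r_j=2^{-j}r_0$.

2. $C_d=1+\frac{\sqrt2}{\log2}(4d-2)$. The number $\delta_0<0.08$ is the least positive root of $u-\frac{13-3\sqrt{17}}4(2u^2-4u+1)^2$.

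3. $V_\epsilon(H)$ is the set of real points at distance less than $\epsilon$ from a complex zero of $H$, and $U_\epsilon=V_\epsilon(G_1)\cap V_\epsilon(G_2)$. We call finite numbers $N,K$ *admissible* if every $U_\epsilon$ has at most $N$ connected components, each contained in a disc of radius $K\epsilon$.

4. A zero $a$ of $G$ is *regular* if the Jacobian matrix $DG(a)$ is invertible. When all points of $A_F$ are regular, put
$$\gamma=\max_{a\in A_F}\ \sup_{k\ge2}\Big\|\frac{DG(a)^{-1}D^kG(a)}{k!}\Big\|^{1/(k-1)},\qquad \sigma=\min_{a\in A_F}\frac1{\|DG(a)^{-1}\|}.$$
We suppose $\gamma>0$, since otherwise $G$ is affine and one Newton step solves the problem. An *approximate global minimum* is a point within $(3-\sqrt7)/(2\gamma)$ of $A_F$.

We need three more quantities. An infimum over the empty set is $+\infty$.

5. $B$ is the constant defined in (3) below. It bounds the variation of $F$ on $S_0$.

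6. Let $\epsilon_0=\delta_0/(3K\gamma)$. A component of $U_{\epsilon_0}$ is *parasitic* if it misses $A_F$. Let $\eta$ be the infimum of $F-\mu^*$ over the points of $S_0$ that lie in parasitic components.

7. $\Delta$ is the infimum of $F-\mu^*$ over the local minima of $F|_{S_0}$ that are not global.

**Theorem 1.1** *Suppose that $A_F$ is nonempty, lies in $S_0$ and consists of regular zeros of $G$. Let $N,K$ be admissible. Then $\eta>0$ and $\Delta>0$. Let $J$ and $J'$ be the least nonnegative integers such that*

$$2^J\ge\frac{3r_0C_dK\gamma}{\delta_0},\qquad 2^{J'}\ge\frac{4B}{\eta}.$$

*1- For $j\ge\max(J,J')$, every point of a square of $R_j$ is an approximate global minimum. Newton's method for $G$, started there, converges quadratically to a point of $A_F$.*

*2- For every $j\ge0$, steps $0,\dots,j$ make at most $1+\pi jN(C_dK)^2$ tests.*

*3- Let $d\to\infty$. Suppose that the points of $S_0$ have norm at most $d^{O(1)}$, and that the coefficients of $Q,D$ and the values of $1/D$ on $S_0$ have modulus at most $d^{O(d)}$. Put*

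$$L=d\log d+\log^+(1/\sigma)+\log K.$$

*Then $J=O(L)$, and steps $0,\dots,J$ make $O(NK^2d^2L)$ tests. Both bounds hold for $\max(J,J')$ if $L$ is replaced by $L+\log^+(1/\Delta)$.*

This is not word for word [1, Theorem 1.1], which is false as printed. There are four differences.

- **The position of $K$.** The printed formula for $J$ has $K$ in the denominator. The proof in [1] asks for $Kr_J\le\delta_0/\gamma$, which puts it in the numerator.

- **The threshold $J'$.** That proof passes from "the components are small" to "their points are close to $A_F$", and so overlooks parasitic components. If there are none, then $J'=0$. Section 4.2 shows that in general $J$ alone is insufficient, wherever $K$ is placed.

- **The factor $\pi C_d^2$.** The printed bound is $1+jNK^2$, which Section 4.1 refutes. The proof in [1] ends with $1+\pi jNK^2$, for a constant $K$ measured in units of $r_j$ rather than $\epsilon$. Here $C_dK$ plays that role. We do not claim that the order $d^2$ is optimal.

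- **The asymptotics.** Some size condition is necessary, because $J$ contains $\log r_0$. Ours holds for the monomial basis, coefficients bounded by $d^{O(1)}$ and the initial square proposed in [1]. Also, [1] prints $d_F(DG^{-1},\Sigma)$, a Frobenius distance to the singular matrices, where its argument uses $1/\|DG^{-1}\|=d_F(DG,\Sigma)$. We adopt the latter reading, which gives $\sigma$.

For bounded $\sigma$ (it is treated as a constant in [1]), assertion 3 implies both estimates announced there: $J=O(d\log(d^3)/\sigma+\log K)$, and $O(NK^2d^3(\log^3(d)/\sigma+\log K))$ tests up to step $J$. The uniqueness assumption made in [1] for the second estimate is not needed.

Since $K$ is only an upper bound, it may be enlarged. This recovers the printed form of assertions 1 and 2, apart from the position of $K$.

**Corollary 1.2** *Under the assumptions of Theorem 1.1, let*

$$\hat K\ge\max\Big(\sqrt\pi\,C_dK,\ \frac{2^{J'}\delta_0}{3r_0C_d\gamma}\Big),\qquad \hat J=\Big\lceil\log_2\frac{3r_0C_d\hat K\gamma}{\delta_0}\Big\rceil .$$

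*Then $N,\hat K$ are admissible. For $j\ge\hat J$, all points of the squares of $R_j$ are approximate global minima, and at most $1+jN\hat K^2$ tests have been made.*

*Proof.* We have $\hat K\ge K$, $\hat J\ge\max(J,J')$ and $\hat K^2\ge\pi(C_dK)^2$. □

The proof of the theorem rests on two inclusions. A square of $R_j$ lies in $U_{C_dr_j}$, and it lies in the sublevel set $\{F\le\mu^*+3B2^{-j}\}$. The first inclusion gives assertion 2, and the two together give assertion 1.

### 1.3 Other approaches in the literature

#### 1.3.1 The analysis by α-theory

The proof in [1] uses the distance estimate of Dedieu, Gourdon and Yakoubsohn [3] for an implicitly defined exclusion radius, and a study of the limiting shape of an intersection of three tubes. It also uses Smale's α-theorem and two estimates of Shub and Smale [8], one for α near a zero and one for higher derivatives in the Bombieri norm.

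We invoke none of these. The part of [3] that is needed is proved in Lemma 3.1. The only quoted result is the γ-theorem, which converts the definition of an approximate global minimum into a statement about Newton's method. The count of squares by area is taken from [1].

The same authors published a journal version [2], with an analysis in terms of a condition number. We have seen only its abstract, and our comparisons and corrections concern [1] alone.

#### 1.3.2 Exclusion methods

Exclusion by Taylor expansion is studied in [3, 4]. The idea behind Lemma 3.1 is the classical comparison of a univariate polynomial with a binomial, which produces the constant $2^{1/n}-1$ in root bounds. We apply it along lines.

#### 1.3.3 Branch and bound

Confining the surviving boxes to a sublevel set is standard in global optimization; see Du and Kearfott [5] and Wechsung, Schaber and Barton [9]. Lemma 3.2 adapts this idea to the test on $P_\mu$. It supplies the step missing from [1].

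## 2 The bisection method

### 2.1 Principles

For a real polynomial $H$, expand $H(c+h)=\sum_kH_k(h)$ in homogeneous parts, and put

$$\|H_k\|=\max_{h\in[-1,1]^2}|H_k(h)|,\qquad T_H(c,r)=\sum_{k\ge1}\|H_k\|\,r^k .$$

Then

$$|H(p)-H(c)|\le T_H(c,r)\qquad\text{for } p\in S(c,r).\tag{1}$$

The parts of degree $2d$ of $Q$ and $D$ are multiples of $(X^2+Y^2)^d$, the second one nonzero. Subtracting a suitable multiple of $D$ from $Q$ therefore leaves a polynomial of degree at most $2d-1$, and does not change $G$. Hence $\deg G_i\le4d-2$.

Each $a\in A_F$ is a zero of $G_1$ and $G_2$, so

$$U_\epsilon\text{ contains the open disc of radius }\epsilon\text{ around each }a\in A_F.\tag{2}$$

In particular $K\ge1$.

**Theorem 2.1** (Smale's γ-theorem; see [7, Theorem 4.2]) *Let $a$ be a regular zero of $G$, and let $\gamma_a$ be the supremum over $k$ in item 4 of Section 1.2. If $\gamma_a\|p_0-a\|\le(3-\sqrt7)/2$, then the Newton iterates $p_k$ of $p_0$ are defined and satisfy $\|p_k-a\|\le2^{1-2^k}\|p_0-a\|$.*

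### 2.2 Sketch of algorithm

Step $0$ examines $S_0$. Step $j\ge1$ examines the four quarters of each square of $R_{j-1}$. Let $\mu_j$ be the least value of $F$ at the centers examined in steps $0,\dots,j$. A square $S(c,r_j)$ examined at step $j$ is put in $R_j$ exactly when

$$|G_1(c)|\le T_{G_1}(c,r_j),\qquad|G_2(c)|\le T_{G_2}(c,r_j),\qquad P_{\mu_j}(c)\le T_{P_{\mu_j}}(c,r_j).$$

**Proposition 2.2** *If $b\in S_0$, $G(b)=0$ and $F(b)\le\mu_j$, then $b$ lies in a square of $R_j$.*

*Proof.* For $k\le j$ we have $\mu_k\ge\mu_j$, so $P_{\mu_k}(b)\le0$. By (1), a square examined at step $k$ and containing $b$ satisfies the three inequalities. The claim follows by induction on $k$. □

## 3 Complexity analysis

The assumptions of Theorem 1.1 are in force in this section.

### 3.1 Exclusion tests

**Lemma 3.1** *Every square of $R_j$ is contained in $U_{C_dr_j}$.*

*Proof.* Let $S(c,r)$ be the square, let $H$ be $G_1$ or $G_2$, and put $n=4d-2$. If $H(c)=0$, the square lies in $V_{C_dr}(H)$ because $\sqrt2<C_d$. Otherwise $0<|H(c)|\le T_H(c,r)$, so $H$ is not constant. Let $\rho>0$ be the distance from $c$ to its complex zeros.

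For $h\in[-1,1]^2$, the roots of $t\mapsto H(c+th)$ have modulus at least $\rho/\sqrt2$. Thus

$$H(c+th)=H(c)\prod_{l=1}^n(1+w_lt),\qquad|w_l|\le\sqrt2/\rho,$$

where some $w_l$ may vanish. Comparing coefficients gives $\|H_k\|\le|H(c)|\binom nk(\sqrt2/\rho)^k$. Therefore

$$1\le\frac{T_H(c,r)}{|H(c)|}\le\Big(1+\frac{\sqrt2\,r}\rho\Big)^n-1 .$$

Put $x=(\log2)/n<1/2$. Rearranging and using $1-e^{-x}\ge x-x^2/2$, we get

$$\rho+\sqrt2\,r\le\frac{\sqrt2\,r}{1-e^{-x}}\le\Big(\frac{\sqrt2}x+\frac{\sqrt2}{2-x}\Big)r<C_dr .$$

Every point of the square is within $\rho+\sqrt2\,r$ of a zero of $H$, which proves the lemma. □

Now define

$$B=\max\Big\{\frac{T_{P_\mu}(c,r_0)}{D(c)}\ :\ c\in S_0,\ \mu\in F(S_0)\Big\}.\tag{3}$$

**Lemma 3.2** *On every square of $R_j$ we have $F\le\mu^*+3B2^{-j}$.*

*Proof.* Put $\beta=B2^{-j}$. As $T_H$ has no constant term in $r$, we have $T_{P_\mu}(c,r_j)\le\beta D(c)$ for $c\in S_0$ and $\mu\in F(S_0)$. Recall that $P_\mu=(F-\mu)D$.

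If $p$ lies in an examined square $S(c,r_j)$, then (1) with $H=P_{F(p)}$ gives $|F(p)-F(c)|\le\beta$. By Proposition 2.2, one such square contains a global minimum, so $\mu_j\le\mu^*+\beta$. If $S(c,r_j)$ is retained, the third test gives $F(c)\le\mu_j+\beta$. Adding these three inequalities proves the claim. □

### 3.2 Bounds at a global minimum

The next lemma expresses $\gamma$ and $\eta$ through the data of assertion 3.

**Lemma 3.3** *Let $M$ bound $D$ on $S_0$ and $\sum_{k\ge1}\|D^kG\|/k!$ on $A_F$. Put $\tau=\delta_0\sigma/(3KM)$. Then*

$$\gamma\le\frac M\sigma,\qquad\eta\ge\min\Big(\Delta,\frac{\sigma\tau^2}{4M^2}\Big)>0 .$$

*Proof.* Since $\sigma\le M$, we have $\gamma\le\sup_{k\ge2}(M/\sigma)^{1/(k-1)}=M/\sigma$. Hence $\tau\le\epsilon_0$. Also $\tau\le\sigma/(2M)<1$.

For $a\in A_F$, the matrix $DG(a)$ is $D(a)^2$ times the Hessian of $F$ at a minimum. It is therefore symmetric, with eigenvalues at least $\sigma$. For a unit vector $v$ and $0\le t\le\tau$ with $a+tv\in S_0$, Taylor's formula gives

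$$\frac{\mathrm d}{\mathrm dt}F(a+tv)=\frac{G(a+tv)\cdot v}{D(a+tv)^2}\ge\frac{\sigma t-Mt^2}{M^2}\ge\frac{\sigma t}{2M^2}.\tag{4}$$

Consider the compact set $W=\{p\in S_0:\operatorname{dist}(p,A_F)\ge\tau\}$. It contains the points defining $\eta$, by (2), and those defining $\Delta$, by (4). If $W$ is empty, then $\eta=\Delta=+\infty$.

Otherwise let $w$ minimize $F$ on $W$. Both $\eta$ and $\Delta$ are at least $F(w)-\mu^*>0$. If $\operatorname{dist}(w,A_F)=\tau$, integrating (4) gives $F(w)-\mu^*\ge\sigma\tau^2/(4M^2)$. If not, $w$ is a local minimum of $F|_{S_0}$, and $F(w)-\mu^*\ge\Delta$. □

### 3.3 Proof of Theorem 1.1

Lemma 3.3 shows that $\eta$ and $\Delta$ are positive.

*Assertion 1.* Let $p$ lie in a square of $R_j$. Since $j\ge J$, we have $C_dr_j\le\epsilon_0$, so $p\in U_{\epsilon_0}$ by Lemma 3.1. Since $j\ge J'$, Lemma 3.2 gives $F(p)-\mu^*<\eta$. The component of $p$ is thus not parasitic, and it contains some $a\in A_F$. Hence

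$$\|p-a\|\le2K\epsilon_0<\frac{\delta_0}\gamma<\frac{3-\sqrt7}{2\gamma},$$

and Theorem 2.1 applies.

*Assertion 2.* The squares of $R_k$ have disjoint interiors and area $4r_k^2$ each. By Lemma 3.1 they lie in $N$ discs of radius $KC_dr_k$. Hence $4\,\#R_k\le\pi N(C_dK)^2$. Step $k+1$ makes $4\,\#R_k$ tests and step $0$ makes one. Summing gives the bound.

*Assertion 3.* The polynomials $Q,D,G_1,G_2$ have degree $O(d)$ and coefficients bounded by $d^{O(d)}$. By the binomial formula, their Taylor coefficients at points of $S_0$ are also bounded by $d^{O(d)}$. The same then holds for $F$ on $S_0$ and for $B$, and we may take $M=d^{O(d)}$.

Lemma 3.3 now yields

$$\log^+\gamma=O\big(d\log d+\log^+(1/\sigma)\big),\qquad\log^+(1/\eta)=O\big(L+\log^+(1/\Delta)\big).$$

The bounds on $J$ and $J'$ follow. The bounds on the number of tests follow from assertion 2, since $C_d=O(d)$. □

**Remarks.**

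1. The norm in $T_H$ is left unspecified in [1]. If one prefers the sum of the absolute values of the coefficients, take complex $h$ with $|h_1|=|h_2|=1$ in Lemma 3.1. By Parseval and Cauchy–Schwarz, the bound on $\|H_k\|$ is multiplied by at most $\sqrt{k+1}\le2^{k/2}$. The theorem then holds with $\sqrt2\,C_d$ in place of $C_d$.

2. The full algorithm of [1] also removes squares by an inclusion test. This does not affect the proof of assertion 2. Lemma 3.2 uses the survival of a global minimum only to bound $\mu_j$. Suppose that, whenever a square containing a global minimum is removed, $\mu$ is updated to a value of $F$ at most $\mu^*+\theta$, where $0\le\theta<\eta$. Then assertion 1 holds with $\eta-\theta$ in place of $\eta$ in the definition of $J'$.

## 4 Examples

These two examples refute the printed statement and are not used in the proof above. In both, $d=2$, the basis is $1,z,z^2$, and $S_0=S(0,2)$. With $s=X^2+Y^2$ we have $D=1+s+s^2$, and $D\le73$ on $S_0$.

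### 4.1 The bound $1+jNK^2$ fails

Take $f=z^2+z$ and $g=z^2-z$. Then $F=2-2/D$ and $G=4(1+2s)(X,Y)$. The origin is the only global minimum, and it is regular.

The complex zeros of $1+2s$ are the points $a+ib$ with $a,b\in\mathbf R^2$, $a\cdot b=0$ and $\|b\|^2=\|a\|^2+\frac12$. The squared distance from a real point $p$ to this set is

$$\min_a\Big(\|p-a\|^2+\|a\|^2+\frac12\Big)=\frac{\|p\|^2+1}2 .$$

Hence $U_\epsilon=(-\epsilon,\epsilon)^2\cup\{\|p\|^2<2\epsilon^2-1\}$, and $N=1$, $K=\sqrt2$ are admissible. The printed bound is then $1+2j$. But no $R_k$ is empty, so steps $0,\dots,j$ make at least $1+4j$ tests.

### 4.2 The depth depends on the gap

For small $t>0$ take $f=z^2-1+t(z-1)$ and $g=z^2-1-t(z-1)$. Then

$$Q=2|z^2-1|^2+2t^2|z-1|^2,\qquad A_F=\{(1,0)\}.$$

The corresponding system $G^t$ has degree at most $5$, with coefficients continuous in $t$. Setting $E=Y^2-3X^2$, we find

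$$G^0=4\Big(-X\big(3D+(1+2s)E\big),\ Y\big(D-(1+2s)E\big)\Big).$$

A real zero with $XY\ne0$ would force $D=0$. On the axes, the nonzero components are $-12X(1-X^4)$ and $4Y(1-Y^4)$. So the real zeros are $(0,0)$, $(\pm1,0)$ and $(0,\pm1)$. Their Jacobian matrices are $\operatorname{diag}(-12,4)$, $\operatorname{diag}(48,48)$ and $\operatorname{diag}(-48,-16)$ respectively. The leading form

$$4s\big(X(3X^2-5Y^2),\ Y(7X^2-Y^2)\big)$$

has no real zero other than the origin.

*The threshold $J$ stays bounded.* Below, the $c_i$ are positive constants independent of $t$. For small $t$, the real zero set $Z_t$ of $G^t$ consists of five regular points close to those above, and

$$\|G^t(p)\|\ge c_1(1+\|p\|)^4\operatorname{dist}(p,Z_t)\qquad(p\in\mathbf R^2).$$

This follows from the inverse function theorem near the five points, from the leading form for large $\|p\|$, and from compactness elsewhere.

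Let $p\in U_\epsilon$. If $\epsilon\le1+\|p\|$, apply the mean value inequality between $p$ and a nearest complex zero of $G_i^t$. It gives $|G^t_i(p)|\le c_2(1+\|p\|)^4\epsilon$ for $i=1,2$. If $\epsilon>1+\|p\|$, the zero near the origin is within $\epsilon$ of $p$. In both cases $\operatorname{dist}(p,Z_t)\le c_3\epsilon$.

Thus five discs of radius $c_3\epsilon$ cover $U_\epsilon$, and its components have diameter at most $10c_3\epsilon$. Their number is bounded, because the sets $U_\epsilon$ form a semialgebraic family in $(\epsilon,t)$. So $K=10c_3$ and a fixed $N$ are admissible for all small $t$.

Moreover, $\gamma$ and $\sigma$ have finite positive limits as $t\to0$. Hence $J$ is bounded. The threshold printed in [1] is also bounded above, for every admissible choice of $K$, since $K\ge1$.

*A wrong minimum survives.* Let $b_t$ be the point of $Z_t$ near $(-1,0)$. For small $t$, the function $F$ is strictly convex on fixed discs around $(\pm1,0)$. Hence $F(b_t)\le F(-1,0)=8t^2/3$.

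Let $j\ge1$ satisfy $r_j\ge10t$. A center $c$ examined up to step $j$, seen as a complex number, either is $0$ or has $|\operatorname{Im}c|\ge r_j$. So both factors of $|c-1|\,|c+1|$ are at least $r_j$, and one of them is at least $1$. It follows that

$$\mu_j\ge\frac{2r_j^2}{73}\ge\frac{200\,t^2}{73}>F(b_t).$$

By Proposition 2.2, $b_t$ lies in a square of $R_j$. Newton's method is stationary at $b_t\notin A_F$, so $b_t$ is not an approximate global minimum.

The conclusion of assertion 1 therefore fails for $1\le j\le\log_2\frac1{5t}$, while $J$ stays bounded as $t\to0$.

Finally, the local minima of $F|_{S_0}$ that are not global avoid a fixed disc around $(1,0)$, so $\Delta\ge c_4t^2$. This family thus requires at least $\frac12\log_2(1/\Delta)-O(1)$ steps. The term $\log^+(1/\Delta)$ in assertion 3 has the right order.
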